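\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}

\begin{document}

\title{Logarithmic degree is necessary and sufficient for latent classes
in the structural gradient model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At the uniform density, the structural gradient model is known to be closer
to an exponential family than the mixture model with the same scores.
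We compare the three models far from the uniform density, by asking what
Fourier degree each needs to approximate a finite mixture of separated
product distributions of $m$ variables in Wasserstein distance per variable.
The degree is bounded for the exponential family, of exact order $\log m$
for the structural gradient model, and of exact order $m$ for the mixture model.
\end{abstract}

\section{Introduction}

A common cause is one of the basic sources of dependence in multivariate data.
In a latent class model, for example, the variables are independent given
a hidden label, and their average stays random however many variables are observed.
Exponential families produce such long-range dependence from pairwise
interactions alone, as the Curie--Weiss model shows \citep{ellis1985}.
Their normalizing constants, however, are in general hard to compute.

The structural gradient model (SGM) of \cite{sei2011} needs no normalizing constant.
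Its density on $[0,1]^m$ is the Hessian determinant of a convex potential,
and its parameters are Fourier coefficients of that potential.
\cite{sei2010} compared SGM with the mixture model (MixM),
in which the density itself is expanded.
He proved that Efron's curvature of SGM at the uniform density is at most that of MixM.
For the set of all pairwise interactions, among others,
the ratio of the curvatures tends to zero as $m\to\infty$.

Curvature is a local quantity, and it does not say which distributions a model can reach.
We ask whether SGM also shares the ability of the exponential family to express
a common cause and, if so, at what Fourier degree.

The threshold is $\log m$.
If the degree is $o(\log m)$, then averages of the variables concentrate
under every feasible parameter, so that SGM has no long-range dependence.
If the degree is a large multiple of $\log m$, then SGM approximates
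every latent class distribution, using interactions of bounded order.
The exponential family needs only bounded degree, and MixM needs degree of order $m$.
Thus the ordering found by Sei has a global counterpart, and both gaps are unbounded.

The closest earlier results that we know are the computations of \cite{sei2011},
who compared the largest correlation and related quantities under SGM and MixM for $m\leq 3$.
Approximation of a fixed target by transport maps is studied by
\cite{huang2021}, \cite{zech2022} and \cite{baptista2023}.
Here the accuracy is fixed and the dimension grows.
It is well known that a regular sampling map transfers concentration of measure,
and \cite{salmona2022} use this to limit generative models whose Lipschitz constant is given.
The sampling map of SGM need not be Lipschitz.
We derive a dimension-free modulus of continuity for it from feasibility and degree alone.
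Our matching construction uses two ideas from other fields:
standing fronts of bistable convolution equations
\citep{ermentrout1993,bates1997,elkhatib2019},
and the selection of a phase by Gaussian fluctuations of a random field \citep{amaro1992}.

Section~\ref{sec:latent} describes the targets and Section~\ref{sec:models} the models.
The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:discussion}.
Section~\ref{sec:proofs} contains the proofs.

\section{Latent class distributions}\label{sec:latent}

We equip $[0,1]^m$ with the metric $\rho(x,x')=m^{-1}\sum_i|x_i-x_i'|$, which has diameter one.
For two distributions, let $W(P,P')$ be the minimum of $\E\rho(X,X')$
over all couplings of $X\sim P$ and $X'\sim P'$.
By the Kantorovich--Rubinstein theorem, it is also the maximum of $\E_Pg-\E_{P'}g$
over functions $g$ that are $1$-Lipschitz for $\rho$ \citep{villani2003}.
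The uniform distribution is denoted by $\Lambda$, and the Euclidean norm by $\|\cdot\|$.

\begin{definition}
Let $\cL_{m,r}$ be the set of mixtures $P=\sum_{a=1}^rw_aP^a$ of $r$ product
distributions on $[0,1]^m$.
We call $P$ {\em $\delta$-separated} if
$w_a\geq\delta$, $w_{a'}\geq\delta$ and $W(P^a,P^{a'})\geq\delta$ for some $a,a'$.
\end{definition}

The marginals of $P^a$ are arbitrary and may differ between coordinates.
A separated mixture is far from every product distribution, as a consequence of
the following inequality of \cite{marton1986}; see also \citet[Chapter 8]{boucheron2013}.

\begin{lemma}\label{lem:marton}
If $P_0$ is a product distribution on $[0,1]^m$, then
$W(P,P_0)^2\leq\mathrm{KL}(P\|P_0)/(2m)$ for every $P$.
In particular, two sets of $P_0$-probability at least $\alpha$ are at
$\rho$-distance at most $\{2\log(1/\alpha)/m\}^{1/2}$.
\end{lemma}

\section{SGM, MixM and the exponential family}\label{sec:models}

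For $u\in\mbZ_{\geq0}^m$ put $c_u(x)=\prod_j\cos(\pi u_jx_j)$.
The {\em degree} of $c_u$ is $\sum_ju_j$,
and its {\em order} is the number of non-zero $u_j$.
A {\em cosine polynomial} of degree $k$ and order $d$ is a linear combination of
functions $c_u$ of degree at most $k$ and order at most $d$.
If no order is mentioned, it is unrestricted.
We write $D$ for the gradient and $D^2$ for the Hessian.

\begin{definition}
Let $k\geq1$, and let $f$ range over the cosine polynomials of degree $k$.
We call $\psi(x)=\|x\|^2/2+f(x)$ a {\em potential} if it is convex on $[0,1]^m$.
SGM, MixM and the exponential family of degree $k$ consist of the densities
\[
 p^{\rm(sgm)}=\det D^2\psi,\qquad p^{\rm(mix)}=f,\qquad
 p^{\rm(exp)}=\frac{\mathrm{e}^{f}}{\int\mathrm{e}^{f}\rd\Lambda},
\]
where $\psi$ is a potential in the first case,
and $f\geq0$ and $\int f\rd\Lambda=1$ in the second.
\end{definition}

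The first two are the models of \cite{sei2010} with frequency set
$\cU=\{u\neq0\mid\sum_ju_j\leq k\}$.
At the uniform density, the scores of all three models span the same space.
We use two known facts, due to \cite{sei2011} and \cite{barndorff1978}, respectively.

\begin{lemma}\label{lem:basic}
(a) A potential $\psi$ is strictly convex on $\mbR^m$,
and $D\psi$ is a homeomorphism of $[0,1]^m$.
If $Y\sim\Lambda$, then $X=(D\psi)^{-1}(Y)$ has density $\det D^2\psi$
and is the unique minimizer of $\psi(x)-Y^\top x$.

(b) For any distribution $P$ and $0<\varepsilon<1$, exactly one member of the
exponential family with sufficient statistics $(c_u)_{u\in\cU}$ gives them the same
expectations as $(1-\varepsilon)P+\varepsilon\Lambda$.
\end{lemma}

\begin{example}\label{ex:pair}
Let $P^*$ put mass $1/2$ on each of $(0,\ldots,0)$ and $(1,\ldots,1)$,
and let $\cU=\{e_i+e_j\}_{i<j}$, where $e_i$ are the unit vectors.
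By Lemma~\ref{lem:basic}(b) for $(P^*+\Lambda)/2$, the exponential family has a member with
$\E[\cos(\pi X_i)\cos(\pi X_j)]=1/2$ for all $i<j$.
It is invariant under $x\mapsto(1-x_i)_i$.
Hence the average $m^{-1}\sum_i\cos(\pi X_i)$ has mean zero
and variance at least $(m-1)/(2m)$.
\end{example}

We also need a smoothing kernel.
Let $\xi$ have the density $\phi_n(t)\propto\cos^{2n}(\pi t/2)$ on $[-1,1]$.
Since $\cos(s+t)\leq\cos s\cos t$ for $s,t\in[0,\pi/2]$, we have for $0\leq t\leq1$
\begin{equation}\label{eq:tail}
 \Pr(|\xi|>t)\leq\cos^{2n}(\pi t/2)\leq\mathrm{e}^{-2nt^2},
 \qquad \E|\xi|\leq n^{-1/2}.
\end{equation}
Let $\bar t\in[0,1]$ be the distance from $t\in\mbR$ to $2\mbZ$.
We call this operation {\em folding} and apply it to vectors coordinatewise.
The density of $\overline{x+\xi}$ on $[0,1]$ is
\begin{equation}\label{eq:kernel}
 \kappa_n(x,t)=1+2\sum_{j=1}^n\E[\cos(\pi j\xi)]\cos(\pi jx)\cos(\pi jt).
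\end{equation}

\section{Main result}\label{sec:main}

Let $k^{\rm(sgm)}(P,\varepsilon)$ be the least $k$ such that SGM of degree $k$
has a member within $W$-distance $\varepsilon$ of $P$.
Define $k^{\rm(mix)}$ and $k^{\rm(exp)}$ in the same way.

\begin{theorem}\label{thm:main}
Fix $r\geq2$, $0<\delta\leq1/2$ and $0<\varepsilon\leq\delta^2/16$.
There are $c,C,m_0>0$ such that, for all $m\geq m_0$ and all $\delta$-separated $P\in\cL_{m,r}$,
\begin{align*}
 &k^{\rm(exp)}(P,\varepsilon)\leq C,\\
 c\log m\leq{}&k^{\rm(sgm)}(P,\varepsilon)\leq C\log m,\\
 cm\leq{}&k^{\rm(mix)}(P,\varepsilon)\leq Cm.
\end{align*}
The upper bounds hold without separation.
\end{theorem}

The two bounds for SGM are the main part of the theorem, and each comes from a stronger statement.
The lower bound rests on the following estimate, in which the dimension does not appear.

\begin{theorem}\label{thm:modulus}
There is an absolute constant $K$ such that, for every potential $\psi$ of degree $k$
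and all distinct $x,x'\in[0,1]^m$,
\[
 \rho(D\psi(x),D\psi(x'))\geq\exp\Bigl(-Kk\log^2\frac{2}{\rho(x,x')}\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:conc}
There are absolute constants $c,C>0$ with the following property.
Let $m\geq3$, let $X$ follow a member of SGM of degree $k$, and put
$\omega=C\exp(-c\sqrt{(\log m)/k})$.
Then $\mathrm{Var}\,g(X)\leq\omega^2$ for every $1$-Lipschitz $g$,
and all eigenvalues of the covariance matrix of $X$ are at most $m\omega$.
\end{corollary}

In particular, the variance of the average in Example~\ref{ex:pair} tends to zero
uniformly over SGM of degree $o(\log m)$.
That example has one of the frequency sets for which Sei's curvature ratio tends to zero.

The upper bound is attained with interactions of bounded order,
and hence with polynomially many parameters.

\begin{theorem}\label{thm:approx}
For every $r\geq1$ and $\varepsilon>0$ there are $C,d,m_0$ such that, for $m\geq m_0$,
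every $P\in\cL_{m,r}$ is within $W$-distance $\varepsilon$ of a member of SGM
whose potential has order $d$ and degree at most $C\log m$.
\end{theorem}

The space of distributions on $[0,1]$ is compact.
Hence Theorem~\ref{thm:approx} also covers arbitrary mixtures of i.i.d.\ distributions,
with constants depending only on $\varepsilon$.

\begin{example}\label{ex:four}
Put $N_x(t)=m^{-1}\sum_i\int_0^t\kappa_n(x_i,s)\rd s$. Then
\[
 \psi(x)=\frac12\|x\|^2+m\int_0^1\Bigl\{tN_x(t)-N_x(t)^3+\frac12N_x(t)^4\Bigr\}\rd t
\]
is a potential of degree $4n$ and order $4$.
If $n=\lceil C(\varepsilon)\log m\rceil$ and $m$ is large,
its distribution is within $\varepsilon$ of the two-point distribution $P^*$.
This is verified at the end of Section~\ref{sec:proof-approx}.
\end{example}

\section{Discussion}\label{sec:discussion}

We determined, up to constant factors, the degree at which each of the three models
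approximates latent class distributions.
The logarithmic cost for SGM comes from requiring the transport map to be a gradient.
Indeed, the triangular map with components $x_1$ and
$x_i+\pi^{-1}\cos(\pi x_1)\sin(\pi x_i)$, $i\geq2$, has degree two.
Its Jacobian is the density $\prod_{i\geq2}\{1+\cos(\pi x_1)\cos(\pi x_i)\}$,
under which the variance of the average in Example~\ref{ex:pair} tends to $1/8$.

Three questions remain.
Example~\ref{ex:four} has order four, and we do not know whether order two or three
allows long-range dependence at logarithmic degree.
For fixed $k$, Corollary~\ref{cor:conc} bounds the largest covariance eigenvalue by $o(m)$,
but we do not claim that its rate is sharp.
Finally, $W$ is at most the total variation distance.
Our lower bounds therefore hold for total variation as well,
whereas the upper bounds are proved only for $W$.

\section{Proofs}\label{sec:proofs}

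The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:basic}, Theorem~\ref{thm:modulus} and Corollary~\ref{cor:conc}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The function $f$ is even and $2$-periodic in each variable, so $\psi$ is convex on $\mbR^m$.
Being analytic and of quadratic growth, it is affine on no segment.
Hence it is strictly convex and $D\psi$ is a homeomorphism of $\mbR^m$.
The derivative $\partial_i\psi$ is strictly increasing in $x_i$ and equals $x_i$ when $x_i\in\{0,1\}$.
Thus $D\psi(x)$ lies in the cube if and only if $x$ does.
A change of variables gives the density.

(b) The mean map of a regular minimal exponential family is a bijection onto
the interior of the convex support \citep[Theorem 9.2]{barndorff1978}.
The mean under $\Lambda$ is an interior point,
and so is the mean under $(1-\varepsilon)P+\varepsilon\Lambda$.
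\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
All constants in this proof are absolute.
We use two classical inequalities \citep[Chapters 6 and 11]{boas1954}.
If an entire function $R$ of exponential type $\tau$ satisfies $|R|\leq M$ on $\mbR$, then
\begin{equation}\label{eq:bernstein}
 |R'(t)|\leq M\tau\quad(t\in\mbR),\qquad
 |R(s)|\leq M\mathrm{e}^{\tau|\mathrm{Im}\,s|}\quad(s\in\mathbb{C}).
\end{equation}

Put $T(x)=D\psi(x)=x+Df(x)$.
Since $T$ preserves the cube, $|\partial_if|\leq1$ on the cube, and by symmetry on $\mbR^m$.
The function $t\mapsto\partial_if(x+tv)$ has exponential type at most $\pi k\|v\|_\infty$.
Applying (\ref{eq:bernstein}) with $v\in\{-1,1\}^m$,
we see that the absolute row sums of $D^2f$ are at most $\pi k$.
As $D^2f$ is symmetric, the eigenvalues of $D^2\psi$ lie in $[0,L]$ with $L=1+\pi k$.

Fix $x$ and define $\Delta(v)=\{\psi(x+v)-\psi(x)-v^\top T(x)\}^{1/2}$.
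The function $\Delta^2$ is non-negative and its Hessian is at most $L$.
Its gradient therefore satisfies
\begin{equation}\label{eq:grad}
 \|T(x+v)-T(x)\|\leq\sqrt{2L}\,\Delta(v).
\end{equation}
It follows that $\Delta$ is $\sqrt{L/2}$-Lipschitz in the Euclidean norm.
By convexity, $\Delta(tv)\leq\Delta(v)$ for $0\leq t\leq1$.

Suppose $\|v\|_\infty\leq\eta\leq1$, and let $v'$ be obtained from $v$ by setting
the coordinates with $|v_i|\leq\eta/2$ to zero. We claim that
\begin{equation}\label{eq:scale}
 \|v'\|\leq(2/\eta)^{Ck}\Delta(v).
\end{equation}
Assume $v'\neq0$ and put
\[
 h(s)=\frac{\eta}{\|v'\|^2}\,v'^\top\{T(x+sv/\eta)-T(x)\}=s+R(s).
\]
Here $R$ has exponential type at most $\pi k$,
and $|R|\leq2\eta\|v'\|_1/\|v'\|^2\leq4$ on $\mbR$.
Thus $h(5)\geq1$, and $|h(s)|\leq\mathrm{e}^{35k}$ for complex $|s|\leq10$.
Let $M=\max_{[0,\eta]}|h|$.
By (\ref{eq:grad}), $M\leq\sqrt{2L}\,\Delta(v)/\|v'\|$.

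The map $s(z)=\eta(z+2+z^{-1})/4$ sends the unit circle onto $[0,\eta]$.
Choose $z_0\in(1,20/\eta)$ with $s(z_0)=5$; then $|s(z)|\leq10$ for $|z|=2z_0$.
Hadamard's three-circle theorem for $h(s(z))$, with radii $1$, $z_0$ and $2z_0$, gives
\[
 0\leq(\log2)\log M+35k\log z_0.
\]
Hence $M\geq(\eta/2)^{Ck}$, which proves (\ref{eq:scale}).

Now let $v=x'-x$, and let $v^{(l)}$ retain only the coordinates with $|v_i|\leq2^{-l}$,
so that $v^{(0)}=v$.
By (\ref{eq:scale}) and the Lipschitz property of $\Delta$,
\[
 \|v^{(l)}-v^{(l+1)}\|+\Delta(v^{(l+1)})\leq2^{Ck(l+1)}\Delta(v^{(l)}).
\]
Iteration gives $\|v-v^{(l)}\|\leq2^{Ckl^2}\Delta(v)$.
Put $t=\rho(x,x')$ and $l=\lceil\log_2(2/t)\rceil$.
Then $\|v-v^{(l)}\|_1\geq mt/2$, and so $\|v-v^{(l)}\|^2\geq mt^2/4$.
On the other hand, convexity gives
\[
 \Delta(v)^2\leq v^\top\{T(x')-T(x)\}\leq m\rho(T(x),T(x')).
\]
Therefore $\rho(T(x),T(x'))\geq2^{-Ckl^2}t^2/4$, as required.
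\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conc}]
Suppose that two sets at distance at least $t>0$ both contain $X$ with probability at least $\alpha$.
Their images under $D\psi$ have $\Lambda$-measure at least $\alpha$.
Theorem~\ref{thm:modulus} and Lemma~\ref{lem:marton} give
\begin{equation}\label{eq:twosets}
 2Kk\log^2(2/t)\geq\log\frac{m}{2\log(1/\alpha)}.
\end{equation}
Taking $\alpha=1/m$, we see that the $\alpha$- and $(1-\alpha)$-quantiles of $g(X)$
differ by at most $t_0=2\exp(-c\sqrt{(\log m)/k})$.
The range of $g$ has length at most one, so $\mathrm{Var}\,g(X)\leq t_0^2+2/m\leq\omega^2$.

Let $\Sigma$ be the covariance matrix and $X'$ an independent copy of $X$.
Given $X'$, the function $x\mapsto m^{-1}x^\top(X'-\E X)$ is $1$-Lipschitz. Hence
\[
 \mathrm{tr}\,\Sigma^2=\E\bigl[\{(X-\E X)^\top(X'-\E X)\}^2\bigr]\leq m^2\omega^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{sec:proof-approx}

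By Lemma~\ref{lem:basic}, a sample from SGM minimizes a random convex function.
We construct a potential under which the coordinates of the minimizer form clusters
that can be moved at exponentially small cost.
The positions of the clusters are then decided by the Gaussian fluctuations of $Y$.
A small second potential converts these fluctuations into the latent class.

Let $\cQ$ be the set of non-decreasing functions $(0,1)\to[0,1]$, regarded as quantile functions.
It is compact in $L^1$.
Let $Q_x\in\cQ$ be the quantile function of the empirical distribution of the entries of a vector $x$.
For an array $x=(x_{bi})$ with rows $x_1,\ldots,x_G$, put $Q_x=(Q_{x_b})_b\in\cQ^G$.

Fix integers $G,q$, finitely many positive weights $w_a$ with sum one,
and distinct arrays $z^a\in[0,1]^{G\times q}$ with non-decreasing rows.
For $y\in(0,1)^{G\times\ell}$ put $\chi^a(y)_{bi}=Q_{z^a_b}(y_{bi})$.
If $Y$ is uniform, $\chi^a(Y)$ has a product distribution $P^a_\ell$.
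We call $P_\ell=\sum_aw_aP^a_\ell$, $\ell\geq1$, a {\em standard sequence}.

\begin{lemma}\label{lem:reduce}
Given $r$ and $\varepsilon$, there are finitely many standard sequences with the following property.
For large $m$, every $P\in\cL_{m,r}$ is within $\varepsilon$ of a distribution obtained
from a term of one of them by appending independent uniform coordinates and permuting.
The index of this term is $\ell=\lfloor m/G\rfloor$.
\end{lemma}

\begin{proof}
Every distribution on $[0,1]$ is within $2/q$ of one whose quantile function is $Q_z$
with $z\in\{0,1/q,\ldots,1\}^q$.
Replace all marginals of all components in this way, and round the weights to a fine finite grid.
Each coordinate now has a type, namely its $r$-tuple of marginals,
and the number $J$ of possible types depends only on $q$ and $r$.
Sort the coordinates by type and cut them into $G$ rows of length $\lfloor m/G\rfloor$,
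leaving fewer than $G$ coordinates.
At most $J$ rows contain more than one type.
Give each of these a single type, and make the leftover coordinates independent and uniform.
This costs at most $J/G+G/m$.
Choose $q$ and then $G$ large, merge equal components, and drop those of weight zero.
\end{proof}

Appending uniform coordinates and permuting preserve the models, the degree and the order.
So it suffices to approximate one standard sequence as $\ell\to\infty$.
From now on, constants may depend on this sequence and on $\varepsilon$, but not on $\ell$ or $n$.

Call $0,1/q,\ldots,1$ the nodes, and put $I_j=((j-1)/q,j/q)$.
Choose a polynomial $S$ such that, with $A(s)=s^2/2-S(s)$ and $B=A'$,
\begin{equation}\label{eq:poly}
 S=S'=B'=0\ \text{ at the nodes},\qquad S>0\text{ and }B'>0\ \text{ on each }I_j.
\end{equation}
To see that one exists, note that $S_0(s)=\{1-\cos(2\pi qs)\}/(2\pi q)^2$ has these properties,
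and that $S_0$ and $1-S_0''$ have positive second derivatives at the nodes.
Any polynomial that agrees with $S_0$ to third order at the nodes
and is close enough to it in $C^4[0,1]$ will do.
By (\ref{eq:poly}), $B$ belongs to $\cQ$ and fixes the nodes.

Regard a measurable function $Z:(0,1)\to[0,1]$ as a random variable independent of $\xi\sim\phi_n$.
Let $N_Z$ be the distribution function of $\overline{Z+\xi}$, and define
\[
 \Psi_n(Z)=\frac12\int_0^1Z^2\rd s-\frac12\int_0^1(N_Z^{-1}-B)^2\rd s.
\]
Put $R_Z=B\circ N_Z$ on $[0,1]$, and extend it by $R_Z(-t)=-R_Z(t)$ and $R_Z(t+2)=R_Z(t)+2$.

\begin{lemma}\label{lem:Psi}
For every $\ell$, the function $x\mapsto\ell\Psi_n(Q_x)$ on $[0,1]^\ell$ is a potential
of degree $n\deg A$ and order $\deg A$. Moreover,
\begin{equation}\label{eq:subgrad}
 \Psi_n(Z')\geq\Psi_n(Z)+\int_0^1(Z'-Z)\,(\phi_n*R_Z)(Z)\,\rd s.
\end{equation}
\end{lemma}

\begin{proof}
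Let $V=V(s,\xi)$ range over the bounded random variables such that $\bar V$ has quantile function $B$.
Folding is $1$-Lipschitz and the monotone coupling is optimal, so
$\E(Z+\xi-V)^2\geq\int(N_Z^{-1}-B)^2\rd s$.
Equality holds for $V=R_Z(Z+\xi)$, because $N_Z$ is continuous,
$\overline{R_Z(t)}=R_Z(\bar t)$ and $|t-R_Z(t)|=|\bar t-R_Z(\bar t)|$. Hence
\[
 \Psi_n(Z)=\max_V\E\bigl[Z(V-\xi)-\tfrac12(V-\xi)^2\bigr].
\]
This proves that $\Psi_n$ is convex.
Using the maximizer for $Z$ in the formula for $Z'$ gives (\ref{eq:subgrad}).

Take $Z(s)=x_{\lceil\ell s\rceil}$, which is linear in $x$ and has the same distribution as $Q_x$.
We see that $\ell\Psi_n(Q_x)$ is convex in $x$.
Expanding the square and integrating by parts gives
\begin{equation}\label{eq:explicit}
 \ell\Psi_n(Q_x)=\frac12\|x\|^2+\ell\int_0^1\{tN_Z(t)-A(N_Z(t))\}\rd t+\text{const}.
\end{equation}
By (\ref{eq:kernel}), $N_Z(t)$ is a cosine polynomial in $x$ of degree $n$ and order one.
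\end{proof}

For $Q\in\cQ$ define
\[
 \cE_n(Q)=\Psi_n(Q)-\int_0^1sQ(s)\rd s-\text{const},
\]
where the constant is chosen so that $\min_{\cQ}\cE_n=0$.
We have $\|N_Q^{-1}-N_{Q'}^{-1}\|_1\leq\|Q-Q'\|_1$ and, by (\ref{eq:tail}),
$\|N_Q^{-1}-Q\|_1\leq n^{-1/2}$.
Hence $\cE_n$ is $3$-Lipschitz in $L^1$ and converges uniformly to
\begin{equation}\label{eq:limit}
 \cE(Q)=\int_0^1\{B(s)-s\}Q(s)\rd s=\int_{(0,1)}S\,\rd Q.
\end{equation}
This limit vanishes exactly when $Q$ is constant on each $I_j$.
The next two lemmas show that, near such step functions,
$\cE_n$ takes values far smaller than the error $n^{-1/2}$.

Put $S_j(s)=q^2S((j-1+s)/q)$, $A_j(s)=s^2/2-S_j(s)$ and $B_j=A_j'$.
These satisfy (\ref{eq:poly}) with $q=1$, and
\begin{equation}\label{eq:rescale}
 B\Bigl(\frac{j-1+s}{q}\Bigr)=\frac{j-1+B_j(s)}{q}.
\end{equation}

\begin{lemma}\label{lem:front}
For each $j$ and $n$, there is a continuous distribution function $F$ on $\mbR$ such that
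\[
 F=\phi_n*B_j(\phi_n*F),\qquad|F(t)-1_{\{t\geq0\}}|\leq C\mathrm{e}^{-cnt^2}.
\]
\end{lemma}

\begin{proof}
Write $\phi=\phi_n$.
Let $F_0=1_{\{t\geq0\}}$ and $F_{i+1}=\phi*B_j(\phi*F_i)$.
These are distribution functions of compactly supported measures. Put
\[
 \cI_i=\int_{\mbR}\{F_i^2/2-A_j(\phi*F_i)\}\rd t.
\]
The integrand has compact support, since $A_j(0)=0$ and $A_j(1)=1/2$.
Convexity of $A_j$ and symmetry of $\phi$ give
\[
 \int\{A_j(\phi*F_{i+1})-A_j(\phi*F_i)\}\rd t\geq\int F_{i+1}(F_{i+1}-F_i)\rd t,
\]
and so $\cI_{i+1}\leq\cI_i-\frac12\int(F_{i+1}-F_i)^2\rd t$.
By Jensen's inequality, $A_j(\phi*F_i)\leq\phi*A_j(F_i)$,
while $\int\{\phi*A_j(F_i)-A_j(F_i)\}\rd t=0$ because $\E\xi=0$.
As $A_j$ is $1$-Lipschitz on $[0,1]$, we obtain
\[
 0\leq\int S_j(F_i)\rd t\leq\cI_i\leq\cI_0\leq\E|\xi|\leq n^{-1/2}.
\]
Thus $F_{i+1}-F_i\to0$ in $L^2$.
For $i\geq1$ the functions $F_i$ are $\|\phi\|_\infty$-Lipschitz.
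Translate each of them to take the value $1/2$ at zero,
and extract a locally uniform limit $F$.
It is non-decreasing and solves the equation, which is translation invariant.
By Fatou's lemma, $\int S_j(F)\rd t\leq n^{-1/2}$.

Since $B_j(0)=B_j'(0)=0$, there is $M\geq1$ with $B_j(s)\leq Ms^2$ on $[0,1]$.
Put $\alpha_i=\exp(-2^i)/(8M)$.
The function $S_j$ has a positive minimum on $[\alpha_0,1/2]$,
so $F(-t_0)\leq\alpha_0$ for $t_0=Cn^{-1/2}$.
By (\ref{eq:tail}), we can take $\eta_i=C2^{i/2}n^{-1/2}$ with $\Pr(|\xi|>\eta_i)\leq\alpha_{i+1}/2$.
If $F(-t_i)\leq\alpha_i$, then $(\phi*F)(-t_i-\eta_i)\leq2\alpha_i$, and the equation gives
\[
 F(-t_i-2\eta_i)\leq4M\alpha_i^2+\alpha_{i+1}/2=\alpha_{i+1}.
\]
Setting $t_{i+1}=t_i+2\eta_i$, we obtain $F(-C2^{i/2}n^{-1/2})\leq\exp(-2^i)$ for all $i$.
By monotonicity, this is the bound for $t<0$.
For $t\geq0$, apply the same argument to $1-F(-t)$ and $1-B_j(1-s)$.
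\end{proof}

\begin{lemma}\label{lem:flat}
Let $0<z_1<\cdots<z_q<1$.
There are $Q^{(n)}\in\cQ$ such that $Q^{(n)}\to Q_z$ in $L^1$ and
$\cE_n(Q^{(n)})\leq C\mathrm{e}^{-cn}$, where $c$ and $C$ may depend on $z$.
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to a uniform error $C\mathrm{e}^{-cn}$.
Let $10\eta$ be the smallest gap between $0,z_1,\ldots,z_q,1$,
so that $\Pr(|\xi|>\eta)\approx0$.
Let $F^{(j)}$ be given by Lemma~\ref{lem:front}, and put $F(t)=q^{-1}\sum_jF^{(j)}(t-z_j)$.

Fix $t$ and let $z_j$ be nearest to it.
On $[t-2\eta,t+2\eta]$ we have $F\approx\{j-1+F^{(j)}(\cdot-z_j)\}/q$.
By (\ref{eq:rescale}), the right-hand side is an exact fixed point of $F\mapsto\phi_n*B(\phi_n*F)$.
As $B$ is Lipschitz on $[0,1]$, it follows that
\begin{equation}\label{eq:almost}
 F\approx\phi_n*B(\phi_n*F)\quad\text{on }\mbR.
\end{equation}

Let $Q=Q^{(n)}$ be the quantile function of $F$, truncated to $[0,1]$.
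The tail bounds give $Q^{(n)}\to Q_z$, $F(2\eta)\approx0$ and $F(1-2\eta)\approx1$.
Since $F$ is continuous, $F(Q(s))\approx s$.
Truncation and folding have an effect only with probability $\approx0$,
so $N_Q\approx\phi_n*F$ on $[0,1]$.
Hence $R_Q\approx B(\phi_n*F)$ on $[0,1]$.
This extends to $[-\eta,1+\eta]$, because both sides are $\approx0$ on $[-\eta,0]$
and $\approx1$ on $[1,1+\eta]$.
Also $|R_Q|\leq2$ on $[-1,2]$.
Now (\ref{eq:almost}) gives $\phi_n*R_Q\approx F$ on $[0,1]$,
and therefore $(\phi_n*R_Q)(Q(s))\approx s$.
By (\ref{eq:subgrad}), $\cE_n(Q')\geq\cE_n(Q)-C\mathrm{e}^{-cn}$ for all $Q'\in\cQ$.
Take $Q'$ to be a minimizer.
\end{proof}

The second potential is needed only to a fixed accuracy, so bounded degree suffices for it.

\begin{lemma}\label{lem:smooth}
Let $\Phi:\cQ^G\to\mbR$ be a supremum of functions of the form
$\sum_b\int\beta_bQ_b\,\rd s+\text{const}$ with $\beta_b\in\cQ$.
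For every $\eta>0$ there are $k_0$ and $\tilde\Phi$ such that $|\tilde\Phi-\Phi|\leq\eta$ and,
for every $\ell$, the function $\ell\tilde\Phi(Q_x)$ is a potential of degree $k_0$
on $[0,1]^{G\times\ell}$.
\end{lemma}

\begin{proof}
Fix an integer $n_0$, and put $V(x)=n_0\Phi(Q_x)$ on $[0,1]^{G\times n_0}$.
By the rearrangement inequality, $V$ is a supremum of affine functions whose slopes $y$ lie in this cube.
Hence $f(x)=V(\bar x)-\|\bar x\|^2/2$, defined on $\mbR^{G\times n_0}$,
is a supremum of functions $\text{const}-\|\bar x-y\|^2/2$.
In particular, $f$ is $1$-Lipschitz in each coordinate.
Since $\|\bar x-y\|=\min\{\|x-y'\|\mid\overline{y'}=y\}$,
the function $\|x\|^2/2+f(x)$ is a supremum of affine functions and is convex.

Let $\xi$ now have independent coordinates with density $\phi_{n_0}$.
Then $\tilde V(x)=\|x\|^2/2+\E f(x+\xi)$ is convex,
and by (\ref{eq:kernel}) it is a potential of degree $k_0=Gn_0^2$.
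By (\ref{eq:tail}), $|\tilde V-V|\leq Gn_0^{1/2}$ on the cube.

Define $\tilde\Phi(Q)=n_0^{-1}\E\tilde V(X')$,
where the entries of $X'$ are independent and those in row $b$ have quantile function $Q_b$.
We have $|\Phi(Q)-\Phi(Q')|\leq\sum_b\|Q_b-Q_b'\|_1$ and $\E\|Q_{X_b'}-Q_b\|_1\leq n_0^{-1/2}$.
Thus $|\tilde\Phi-\Phi|\leq2Gn_0^{-1/2}$, which is at most $\eta$ for large $n_0$.
When $Q=Q_x$, the array $X'$ is obtained by choosing entries of $x$ at random.
Hence $\ell\tilde\Phi(Q_x)$ is convex in $x$,
and it equals $\|x\|^2/2$ plus a cosine polynomial of degree $k_0$.
\end{proof}

We now complete the proof of Theorem~\ref{thm:approx} in three steps.

\medskip\noindent{\em Step 1: the latent class as a function of $Y$.}
Let $Y$ be uniform on $[0,1]^{G\times\ell}$, and put
\[
 U_b(s)=\sqrt\ell\,\{Q_{Y_b}(s)-s\},\qquad\zeta_{bj}=\int_{I_j}U_b\,\rd s.
\]
The uniform quantile processes $U_b$ converge in distribution, in the supremum norm,
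to independent Brownian bridges \citep[Chapter 3]{shorack1986}.
The covariance kernel of the bridge is strictly positive definite,
so $\zeta$ converges to a non-degenerate Gaussian vector $\zeta^\infty$.

Put $h(y)=\max_a(y^\top z^a-h_a)$ for $y\in\mbR^{G\times q}$,
where the numbers $h_a$ minimize $\E h(\zeta^\infty)+\sum_aw_ah_a$.
A minimizer exists because this expression is invariant under a common shift of the $h_a$
and tends to infinity with $\max_a h_a-\min_a h_a$.
Ties in $h(\zeta^\infty)$ have probability zero.
Differentiating in $h_a$ shows that the index $a$ attains the maximum with probability $w_a$.

For $M>\gamma>0$, let $\Gamma_a$ be the event that $\max_b\|U_b\|_\infty\leq M-\gamma$
and that $h(y)=y^\top z^a-h_a$ whenever $\|y-\zeta\|_\infty\leq\gamma$.
These events are disjoint.
Fix $M$ large and $\gamma$ small, so that for all large $\ell$
\begin{equation}\label{eq:events}
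 \Pr(\Gamma_a)\geq(1-\varepsilon)w_a\quad\text{for every }a.
\end{equation}
Define $H(z)=\max_{\|y\|_\infty\leq M}\{y^\top z-h(y)\}$.
Then $H(z^a)\leq h_a$.
On $\Gamma_a$, restricting the maximum to $\|y-\zeta\|_\infty\leq\gamma$ gives
\begin{equation}\label{eq:sharp}
 H(z)-\zeta^\top z\geq H(z^a)-\zeta^\top z^a+\gamma\|z-z^a\|_1.
\end{equation}

\medskip\noindent{\em Step 2: the potential.}
For $Q\in\cQ^G$ put $z(Q)_{bj}=q\int_{I_j}Q_b\,\rd s$.
Let $\lambda=2q^2M$ and
\[
 \Phi(Q)=\sum_{b,j}\frac{j-1/2}{q}\int_{I_j}Q_b\,\rd s+\frac{H(z(Q))}{\lambda}.
\]
This is a maximum over $y$ of affine functions of $Q$,
with slope $(j-1/2)/q+qy_{bj}/\lambda$ on $I_j$ in row $b$.
The slope lies in the closure of $I_j$, so Lemma~\ref{lem:smooth} applies.
Put $\eta=\varepsilon\gamma/3$ and choose $\tilde\Phi$ with $|\tilde\Phi-\Phi|\leq\eta/\lambda$.
For every array $z\in[0,1]^{G\times q}$ with non-decreasing rows,
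\begin{equation}\label{eq:onsteps}
 \lambda\Bigl\{\Phi(Q_z)-\sum_b\int sQ_{z_b}\rd s\Bigr\}=H(z).
\end{equation}

Choose arrays $\hat z^a$ with strictly increasing rows and entries in $(0,1)$
such that $\|\hat z^a-z^a\|_1\leq\eta/(2M)$.
Let $n=\lceil C\log\ell\rceil$, with $C$ so large that the bound in Lemma~\ref{lem:flat}
is $O(1/\ell)$ for each of the finitely many rows $\hat z^a_b$.
For $\ell>\lambda^2$, put $\tau=\lambda/\sqrt\ell$ and
\[
 \psi(x)=(1-\tau)\sum_b\ell\Psi_n(Q_{x_b})+\tau\ell\tilde\Phi(Q_x).
\]
By Lemmas~\ref{lem:Psi} and \ref{lem:smooth},
this is a potential of degree $O(\log\ell)$ and bounded order.

\medskip\noindent{\em Step 3: the minimizer.}
Let $X$ minimize $\psi(x)-Y^\top x$.
The potential is invariant under permutations within rows and the minimizer is unique,
so each row of $X$ is ordered like the same row of $Y$.
For arrays ordered in this way, $Y^\top x=\ell\sum_b\int Q_{Y_b}Q_{x_b}\rd s$.
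Dividing by $\sqrt\ell$, we see that $Q_X$ minimizes
\[
 \cJ(Q)=(1-\tau)\sqrt\ell\sum_b\cE_n(Q_b)
 +\lambda\Bigl\{\tilde\Phi(Q)-\sum_b\int sQ_b\,\rd s\Bigr\}-\sum_b\int U_bQ_b\,\rd s
\]
among all $Q\in\cQ^G$ that are constant on the intervals $((i-1)/\ell,i/\ell)$.

We work on $\Gamma_a$; all error terms below are uniform on this event.
Take the functions of Lemma~\ref{lem:flat} for the rows of $\hat z^a$,
and average them over these $\ell$ intervals.
This changes each by at most $1/\ell$ in $L^1$, so their values of $\cE_n$ remain $O(1/\ell)$.
We use them as a competitor.
The function $H(z)-\zeta^\top z$ is $2M$-Lipschitz for $\|\cdot\|_1$, so (\ref{eq:onsteps}) gives
\begin{equation}\label{eq:upper}
 \cJ(Q_X)\leq H(z^a)-\zeta^\top z^a+2\eta+o(1).
\end{equation}
The last two terms of $\cJ$ are bounded.
Hence $\cE_n(Q_{X_b})=O(\ell^{-1/2})$, and so $\cE(Q_{X_b})=o(1)$.
Put $z=z(Q_X)$.
By (\ref{eq:limit}) and compactness of $\cQ$, we have $\|Q_{X_b}-Q_{z_b}\|_1=o(1)$.
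Since $\cE_n\geq0$, (\ref{eq:onsteps}) now gives
\[
 \cJ(Q_X)\geq H(z)-\zeta^\top z-\eta-o(1).
\]
Together with (\ref{eq:upper}) and (\ref{eq:sharp}), this yields
$\|z-z^a\|_1\leq\varepsilon+o(1)$.
Therefore $\|Q_{X_b}-Q_{z^a_b}\|_1\leq\varepsilon+o(1)$ for every $b$.

If $Y_{bi}$ has rank $i'$ in its row, put $s_{bi}=(i'-1/2)/\ell$.
Then $X_{bi}=Q_{X_b}(s_{bi})$ and $|Y_{bi}-s_{bi}|\leq M/\sqrt\ell$.
So $Y_{bi}$ and the cell $((i'-1)/\ell,i'/\ell)$ lie in the same $I_j$
for all but $O(\sqrt\ell)$ indices.
We conclude that
\[
 \rho(X,\chi^a(Y))\leq\varepsilon+o(1)\quad\text{on }\Gamma_a.
\]
The conditional distribution of $\chi^a(Y)$ given $\Gamma_a$ has density
at most $1/\Pr(\Gamma_a)$ with respect to $P^a_\ell$.
By Lemma~\ref{lem:marton}, it is within $O(\ell^{-1/2})$ of $P^a_\ell$.
Thus the conditional distribution of $X$ given $\Gamma_a$ is within $\varepsilon+o(1)$ of $P_\ell^a$.
By (\ref{eq:events}), the distribution of $X$ is within $2\varepsilon+o(1)$ of $P_\ell$.
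Since $\varepsilon\in(0,1)$ was arbitrary, Theorem~\ref{thm:approx} follows.
\qed

\medskip
For Example~\ref{ex:four}, take $G=q=1$ and $S(s)=s^2(1-s)^2/2$.
By (\ref{eq:explicit}), the stated function is $m\Psi_n(Q_x)$ up to a constant.
Repeat the argument with $z^1=0$, $z^2=1$ and $h(y)=\max(0,y)$,
but omit the second potential, so that $\tau=0$ and $H$ is replaced by zero.
Inequality (\ref{eq:sharp}) still holds for $z\in[0,1]$,
because $\zeta\leq-\gamma$ on $\Gamma_1$ and $\zeta\geq\gamma$ on $\Gamma_2$.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the lower bounds.
Let $P^a$ and $P^{a'}$ be the separated components.
Choose a $1$-Lipschitz $g$ whose means $g_a$ and $g_{a'}$ under them satisfy $g_{a'}-g_a\geq\delta$.
Under a product distribution, $\mathrm{Var}\,g\leq1/m$ by the Efron--Stein inequality.
So for large $m$, the sets $\{g\leq g_a+\delta/8\}$ and $\{g\geq g_{a'}-\delta/8\}$
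have $P$-probability at least $3\delta/4$.
If $W(P,P')\leq\delta^2/16$, an optimal coupling moves a point by more than $\delta/4$
with probability at most $\delta/4$. Hence
\[
 \Omega_1=\{g\leq g_a+3\delta/8\},\qquad\Omega_2=\{g\geq g_{a'}-3\delta/8\}
\]
have $P'$-probability at least $\delta/2$, and their distance is at least $\delta/4$.
If $P'$ belongs to SGM of degree $k$, then (\ref{eq:twosets}) gives $k\geq c\log m$.

Suppose instead that $P'$ belongs to MixM of degree $k$, with density $p$.
\cite{weissler1980} proved that multiplying the $j$-th Fourier coefficient by $3^{-|j|/2}$
is a contraction from $L^2$ to $L^4$ on the circle.
Tensorization gives $\|p\|_4\leq3^{k/2}\|p\|_2$.
By H\"older's inequality, $\|p\|_2\leq\|p\|_1^{1/3}\|p\|_4^{2/3}$, and so $\|p\|_2\leq3^k$.
The Cauchy--Schwarz inequality now yields $\Lambda(\Omega_i)\geq9^{-k}\delta^2/4$.
By Lemma~\ref{lem:marton}, $m\delta^2/32\leq k\log9+\log(4/\delta^2)$, which gives $k\geq cm$.

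We turn to the upper bounds.
The one for SGM is Theorem~\ref{thm:approx}.
For MixM, let $X\sim P$, and let $\xi$ be independent of $X$ with independent coordinates
of density $\phi_n$, where $n=\lceil\varepsilon^{-2}\rceil$.
By (\ref{eq:kernel}), the density of $\overline{X+\xi}$ is a cosine polynomial of degree $nm$.
By (\ref{eq:tail}), its distribution is within $\varepsilon$ of $P$.

For the exponential family, Lemma~\ref{lem:reduce} allows us to consider a standard sequence.
Put $P'=(1-\varepsilon)P_\ell+\varepsilon\Lambda$,
and let $P''$ be the member of degree $k$ given by Lemma~\ref{lem:basic}(b).
Both are invariant under permutations within rows, the latter by uniqueness.
Give the compact space $\cQ^G$ the metric $G^{-1}\sum_b\|Q_b-Q_b'\|_1$.
The continuous functions $\int\cos(\pi jQ_b)\rd s$ separate its points,
so polynomials in them are uniformly dense by the Stone--Weierstrass theorem.
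The $1$-Lipschitz functions on $\cQ^G$ form a compact set modulo constants.
Hence finitely many such polynomials approximate all of them within $\varepsilon$,
up to additive constants.

At $Q=Q_x$, these are cosine polynomials in $x$ of some degree $k$
that depends only on $G$ and $\varepsilon$.
For this $k$, they have the same expectations under $P'$ and $P''$.
The distributions of $Q_X$ under $P'$ and $P''$ are therefore
within Wasserstein distance $2\varepsilon$.
Couple them optimally, list the entries of each row in increasing order,
and apply the same uniformly random permutations within rows to both arrays.
This couples $P'$ and $P''$ at cost at most $2\varepsilon$.
Thus $W(P_\ell,P'')\leq3\varepsilon$ with $k$ independent of $\ell$.
Since $\varepsilon$ was arbitrary, the proof is complete.
\qed

\end{document}
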